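\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1.25in]{geometry}
\setlist[enumerate]{label={\upshape(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\SU}{\mathcal{SU}}
\newcommand{\PU}{\mathcal{PU}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\diag}{diag}

\title[Large holes and the order of circuit approximation]{Large holes in arithmetic gate sets and the order of circuit approximation on quantum input spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

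\begin{document}

\begin{abstract}
We study the $L^2$-approximation of $H^s$-functions on $\SU(d)$ and $\PU(d)$, $d=2^n$, by spectral truncation and evaluation at the nearest circuit of depth at most $L$. Let $\varepsilon(L)$ be the worst-case circuit error. For every finite inverse-closed universal gate set, with optimized cutoff, the best exponent $\theta$ in an error bound $O(\varepsilon(L)^\theta)$ lies between $\min(s,1)$ and $\min(s,2)$. From division algebras, we construct finite sets of $n$-qubit gates with the following properties, each up to an arbitrarily small loss in the exponent. They have $\theta\geq\min(s,2)-\frac{2}{d+1}$. Their average circuit error meets the counting bound, but their covering exponent is at least $\frac{2d}{d+1}$, so the upper bound $2$ given by the Ramanujan property is sharp as $n\to\infty$. For $n\geq2$ and functions of states compiled through Householder lifts, almost every conjugate of the same gate set has $\theta\leq1+O(1/d)$.
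\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A finite gate set turns the manifold of quantum operations into a sequence of finite point clouds. For $d=2^n$, the circuits of depth at most $L$ form a finite subset $\A_L$ of $\SU(d)$ or $\PU(d)$, groups of dimension $m=d^2-1$. The quality of $\A_L$ can be measured by the radius $\varepsilon(L)$ of its largest hole, or by its average distance to a random unitary. An $L^2$-error bound that is uniform over a Sobolev ball is sensitive to both.

Schmocker \cite{schmocker} approximates a Sobolev function on a space $X$ of unitaries or states by truncating its spectral expansion at a cutoff $K$ and replacing its input by a depth-$L$ circuit. For the resulting operator $\mathcal{Q}_{K,L}$, he proves
\begin{equation}\label{eq:source}
\|f-\mathcal{Q}_{K,L}f\|_{L^2(X)}\lesssim\Big((1+K)^{-s}+(1+K)^{\frac{\dim X}{2}+1}\varepsilon(L)\Big)\|f\|_{H^s(X)}.
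\end{equation}
We ask which power of $\varepsilon(L)$ really governs this scheme. Let the \emph{order} $\theta_s$ be the supremum of all $\theta$ such that, with the best choice of $K$, the error is $O(\varepsilon(L)^\theta)$ on the unit ball of $H^s(X)$. The bound \eqref{eq:source} gives $\theta_s\geq s/(s+1+\frac12\dim X)$.

Earlier work on holes is phrased in terms of Sarnak's \emph{covering exponent} \cite{sarnak}
\[
\kappa:=\limsup_{L\to\infty}\frac{\log|\A_L|}{m\log(1/\varepsilon(L))}\geq1 .
\]
The Ramanujan bound makes the golden gates in $\PU(2)$ optimal on average and gives $\kappa\leq2$ \cite{lps,sarnak,ps}. A repulsion argument of Harman and Sarnak gives $\kappa\geq4/3$ \cite{harman,sarnak}. Golden gates in higher dimensions are constructed in \cite{ep,dep}, but we know of no earlier gate set for which $\kappa>4/3$ has been proved. Exponents tending to $2$ are known in two related problems: Sardari \cite{sardari} obtains $2-\frac2{N-1}$ for integer points on spheres in $\mathbb{R}^N$, $N\geq5$, and Kamber and Varj\'u \cite{kv} obtain the ratio $\frac{2N}{N+1}$ between the worst and typical lifting exponents for $\SL_N(\Z)\to\SL_N(\Z/q\Z)$.

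We prove that, for every gate set and for $X\in\{\SU(d),\PU(d)\}$,
\begin{equation}\label{eq:intro1}
\min(s,1)\leq\theta_s\leq\min(s,2)
\end{equation}
(Theorem~\ref{thm:all}). Our main result is an example that nearly attains the upper bound. For every $n\geq1$ and $\eta\in(0,1)$, we construct a gate set with
\begin{equation}\label{eq:intro2}
(1-\eta)\frac{2d}{d+1}\leq\kappa\leq\frac{2}{1-\eta},\qquad\theta_s\geq\min(s,2)-\frac2{d+1}-2\eta
\end{equation}
(Theorems~\ref{thm:gates} and~\ref{thm:unitary}). Thus, a piecewise constant approximation can converge at nearly second order in the covering radius. The holes surround familiar operations: for large $n$, the $n$-qubit Toffoli gate needs almost twice the depth of a Haar-random unitary (Example~\ref{ex:toffoli}).

For states, the scheme of \cite{schmocker} first lifts the input to a unitary, and any measurable lift is allowed. We show that this choice matters. For $n\geq2$ and almost every conjugate of our gate set, the Householder lift gives
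\begin{equation}\label{eq:intro3}
\min(s,1)\leq\theta_s\leq\frac{d+1}{(1-\eta)(d-2)},
\end{equation}
whereas other lifts give the order in \eqref{eq:intro2} (Theorem~\ref{thm:states}). Hence, in a bound for states that holds for all gate sets and lifts, the exponent of $\varepsilon(L)$ cannot exceed $1+O(2^{-n})$, however smooth the functions are.

To produce the holes, we take gates $\gamma$ in the unitary group of a division algebra, where $\det(\gamma-I)\neq0$ unless $\gamma=I$. This determinant vanishes to order $d$ at the identity, while its denominator is bounded by the largest $p$-adic minor of $\gamma$. We choose the gates so that depth measures the logarithm of that minor. For $d=2$, this is the Harman--Sarnak argument. To control the average error, we use the Ramanujan theorem of Harris and Taylor \cite{ht}, following Clozel's application of such groups to equidistribution \cite{clozel} and the variance argument of \cite[Proposition~3.1]{ps}.

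Two restrictions should be kept in mind. Our gates act on all $n$ qubits, as permitted in \cite[Section~4]{schmocker}; they are not layers of two-qubit gates. Moreover, for fixed $n$, we do not close the gaps of size $O(2^{-n})$ in \eqref{eq:intro1}--\eqref{eq:intro3}.

\subsection{Outline}

Section~\ref{sec:spectral} bounds the approximation error in terms of the displacement of the input. Section~\ref{sec:gates} constructs the gate sets. Section~\ref{sec:orders} combines the two for unitary operations and for states.

\subsection{Notation}

Fix $n\geq1$, $d:=2^n$ and $m:=d^2-1$. The space $X$ is one of $\SU(d)$, $\mathbb{S}^{2d-1}$, $\PU(d)$, $\mathbb{CP}^{d-1}$, with the invariant Riemannian distance $d_X$ of \cite{schmocker} and the invariant probability measure $\mu$. We put $G:=\SU(d)$ in the first two cases and $G:=\PU(d)$ in the last two. Note that $\dim X\leq m$. For matrices, $\|\cdot\|$ is the operator norm. Implied constants never depend on $K$ or $L$. In Section~\ref{sec:spectral} they depend only on $d$ and $s$; later they may also depend on the gate set.

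The Sobolev norm is $\|f\|_{H^s}:=\|(1-\Delta_X)^{s/2}f\|_{L^2}$, $s\geq0$. For $K\in\mathbb{N}_0$, the operator $P_K$ of \cite{schmocker} projects onto the eigenspaces of $-\Delta_X$ with eigenvalue at most some $\Lambda_K$, where $1+\Lambda_K\asymp(1+K)^2$. For a measurable map $\Pi:X\to X$, put
\[
\E_s(K,\Pi):=\sup_{\|f\|_{H^s}\leq1}\|f-(P_Kf)\circ\Pi\|_{L^2}.
\]

A \emph{gate set} is a finite inverse-closed set $\A\subseteq G$ generating a dense subgroup, and $\A_L$ is the set of products of at most $L$ gates. We write
\[
D_L(U):=d_G(U,\A_L),\qquad\varepsilon(L):=\max_G D_L,\qquad\delta(L):=\|D_L\|_{L^m(G)}.
\]
Let $Q_L(U)$ be the element of $\A_L$ nearest to $U$, with ties broken by a fixed enumeration. If $X=G$, put $\Pi_L:=Q_L$. If $X$ is a state space, let $x_0$ be $e_1$ or $[e_1]$. A \emph{lift} is a measurable map $x\mapsto U_x\in G$ with $U_xx_0=x$, and we put $\Pi_L(x):=Q_L(U_x)x_0$. The orbit map is $2$-Lipschitz, so
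\begin{equation}\label{eq:orbit}
d_X(x,\Pi_L(x))\leq2D_L(U_x).
\end{equation}
In all four cases, $\mathcal{Q}_{K,L}f=(P_Kf)\circ\Pi_L$. Finally,
\[
\E_s(L):=\inf_{K\in\mathbb{N}_0}\E_s(K,\Pi_L),\qquad\theta_s:=\sup\big\{\theta:\E_s(L)=O(\varepsilon(L)^\theta)\text{ as }L\to\infty\big\}.
\]

\section{Spectral approximation with displaced inputs}\label{sec:spectral}

In this section, $\Pi:X\to X$ is any measurable map and $\varrho(x):=d_X(x,\Pi(x))$ is its displacement.

\subsection{Upper bounds}

We use a standard Plancherel--P\'olya argument (cf.\ \cite{pesenson}). The idea of replacing the covering radius by an integral norm of the distance function appears, for optimal recovery, in work of Krieg and Sonnleitner \cite{ks}.

\begin{proposition}\label{prop:upper}
Let $\varepsilon,\delta>0$ satisfy $\varrho\leq\varepsilon$ on $X$ and $\|\varrho\|_{L^m}\leq\delta$. If $(1+K)\varepsilon\leq1$, then
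\[
\E_s(K,\Pi)\lesssim(1+K)^{-s}+\psi_s(\varepsilon,\delta),\qquad
\psi_s(\varepsilon,\delta):=\begin{cases}\varepsilon^s,&0\leq s\leq1,\\ \varepsilon^{2-s}\delta^{s-1},&1\leq s\leq2,\\ \delta,&s\geq2.\end{cases}
\]
In particular, if $\varepsilon\leq1$, then $\inf_K\E_s(K,\Pi)\lesssim\varepsilon^s+\psi_s(\varepsilon,\delta)$.
\end{proposition}

\begin{proof}
For a smooth tensor field $h$, let $Mh(x)$ be the maximum of $|h|$ on the closed ball $B(x,\varepsilon)$. For fixed $r\in[2,\infty)$, the rescaled local Sobolev inequality gives
\[
Mh(x)^r\lesssim\sum_{j=0}^m\frac{\varepsilon^{jr}}{\mu(B(x,2\varepsilon))}\int_{B(x,2\varepsilon)}|\nabla^jh|^r\,d\mu .
\]
Balls of equal radius have equal measure, so integration in $x$ yields $\|Mh\|_{L^r}\lesssim\sum_{j\leq m}\varepsilon^j\|\nabla^jh\|_{L^r}$.

Let $g$ lie in the range of $P_K$. Then $\varepsilon^j\|g\|_{H^{\sigma+j}}\lesssim\|g\|_{H^\sigma}$ for $j\leq m$. Moreover, $H^1\subseteq L^{2m/(m-2)}$, because $\dim X\leq m$ and $m\geq3$. Hence,
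\[
\|Mg\|_{L^2}\lesssim\|g\|_{L^2},\qquad\|M\nabla g\|_{L^2}\lesssim\|g\|_{H^1},\qquad\|M\nabla g\|_{L^{2m/(m-2)}}\lesssim\|g\|_{H^2}.
\]
Pointwise, $|g-g\circ\Pi|\leq\min(2Mg,\varrho\,M\nabla g)$. By H\"older's inequality, the linear map $g\mapsto g-g\circ\Pi$ from the range of $P_K$ to $L^2$ therefore has norm $\lesssim1$, $\lesssim\varepsilon$ and $\lesssim\delta$ with respect to $H^0$, $H^1$ and $H^2$. The $H^s$-norms are weighted $\ell^2$-norms in a common eigenbasis, so interpolation gives $\|g-g\circ\Pi\|_{L^2}\lesssim\psi_s(\varepsilon,\delta)\|g\|_{H^s}$.

Now take $g=P_Kf$ and add $\|f-P_Kf\|_{L^2}\lesssim(1+K)^{-s}\|f\|_{H^s}$. For the last claim, choose $1+K=\lfloor1/\varepsilon\rfloor$.
\end{proof}

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Suppose that the range of $\Pi$ misses an open ball of radius $r$. Then, for every $K\in\mathbb{N}_0$ and $s\geq0$,
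\[
\E_s(K,\Pi)\gtrsim(1+K)^{-s}+\|\varrho\|_{L^2}+r^s .
\]
\end{proposition}

\begin{proof}
By Weyl's law, there is an eigenfunction $f$ with $P_Kf=0$ and eigenvalue $\lesssim(1+K)^2$. This gives the first term.

Choose finitely many eigenfunctions $f_1,\dots,f_J$ that together embed $X$ smoothly in $\CC^J$, and $K_0$ with $P_{K_0}f_i=f_i$ for all $i$. For $K\geq K_0$,
\[
\E_s(K,\Pi)^2\gtrsim\sum_i\|f_i-f_i\circ\Pi\|_{L^2}^2\gtrsim\|\varrho\|_{L^2}^2 .
\]
For $K<K_0$, the first term is already $\gtrsim1$.

For the third term, let $\ell:=\dim X$. Take a bump function $\phi$ supported in the missed ball, equal to $1$ on a set of measure $\gtrsim r^\ell$, with $\|\phi\|_{H^\sigma}\lesssim r^{\ell/2-\sigma}$ for $\sigma\in\{s,\ell\}$. By homogeneity, the squared moduli of an orthonormal basis of the eigenspace $V_\lambda$ sum to $\dim V_\lambda$ at every point. Cauchy--Schwarz and Weyl's law give
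\[
\|\phi-P_K\phi\|_{L^\infty}\leq\|\phi\|_{H^\ell}\Big(\sum_{\lambda>\Lambda_K}\frac{\dim V_\lambda}{(1+\lambda)^{\ell}}\Big)^{1/2}\lesssim\big((1+K)r\big)^{-\ell/2}.
\]
If $(1+K)r$ exceeds a suitable constant, the left-hand side is at most $\frac12$. Since $\phi\circ\Pi=0$, we then have $|(P_K\phi)\circ\Pi|\leq\frac12$ everywhere, whence $\E_s(K,\Pi)\gtrsim r^{\ell/2}/r^{\ell/2-s}=r^s$. Otherwise, $(1+K)^{-s}\gtrsim r^s$.
\end{proof}

We also record three standard comparisons of average and worst-case errors.

\begin{lemma}\label{lem:basic}
For every gate set,
\[
|\A_L|^{-1/m}\lesssim\|D_L\|_{L^2}\leq\delta(L),\qquad\varepsilon(2L)\leq4\|D_L\|_{L^2},\qquad\varepsilon(L)^2\lesssim\delta(L).
\]
\end{lemma}

\begin{proof}
The set $Z:=\{D_L\leq2\|D_L\|_{L^2}\}$ has measure at least $\frac34$. It is a union of $|\A_L|$ balls of radius $2\|D_L\|_{L^2}$, which proves the first claim. Every $U\in G$ is a product of two elements of $Z$, since $Z\cap UZ^{-1}\neq\emptyset$. Bi-invariance of $d_G$ gives the second claim. Finally, $D_L\geq\varepsilon(L)/2$ on a ball of radius $\varepsilon(L)/2$, so $\delta(L)^m\gtrsim\varepsilon(L)^{2m}$.
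\end{proof}

\section{Quantum gates from division algebras}\label{sec:gates}

In this section, we construct gate sets for which all three comparisons in Lemma~\ref{lem:basic} are nearly sharp in the exponent when $n$ is large.

\subsection{The arithmetic group}

Let $E:=\Q(e^{2\pi\mathbf{i}/(4d)})\subseteq\CC$ and $F:=E\cap\mathbb{R}$, so that $E=F(\mathbf{i})$ and $[F:\Q]=d$. Fix a prime $p\equiv1\pmod{4d}$ and a place $v$ of $F$ above $p$. Then $v$ splits as $\mathfrak{p}\overline{\mathfrak{p}}$ in $E$, and $E_\mathfrak{p}=\Q_p$. Let $S$ consist of two further finite places of $F$ that split in $E$.

The integer $\frac d2[F:\Q]+|S|$ is even. By \cite[Section~3.3]{cht}, there is thus a central division algebra $\mathcal{B}$ of dimension $d^2$ over $E$, with an involution $*$ extending complex conjugation, such that:
\begin{enumerate}
\item $\mathcal{B}$ is a division algebra at the places above $S$ and splits at all other places;
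\item the $F$-group $\mathbf{U}:=\{g\in\mathcal{B}:g^*g=1\}$ is the compact group $\mathcal{U}(d)$ at every real place and is quasi-split at every finite place outside $S$.
\end{enumerate}
We identify $\mathcal{B}\otimes_E\CC$ with $\CC^{d\times d}$ so that $*$ is the Hermitian adjoint. The reduced norm becomes the determinant. Its kernel $\mathbf{G}\leqslant\mathbf{U}$ satisfies $\mathbf{G}(F)\subseteq\SU(d)$. At $\mathfrak{p}$, we obtain identifications $\mathbf{U}(F_v)=\GL_d(\Q_p)$ and $\mathbf{G}(F_v)=\SL_d(\Q_p)$.

Fix a compact open subgroup $\mathbf{K}=\prod_u\mathbf{K}_u$ of the finite adelic points of $\mathbf{U}$. We require that it contains the roots of unity of $E$, that $\mathbf{K}_v=\GL_d(\Z_p)$, and that $\mathbf{K}_u$ is the unit group of the maximal order of the local division algebra for $u\in S$. Put
\[
\Gamma:=\{\gamma\in\mathbf{G}(F):\gamma\in\mathbf{K}_u\text{ for all finite }u\neq v\}.
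\]
Since $G_\infty:=\mathbf{G}(F\otimes_\Q\mathbb{R})=\SU(d)^d$ is compact, $\Gamma$ is a cocompact lattice in $\SL_d(\Q_p)$ \cite[Chapter~5]{pr}. By strong approximation \cite[Theorem~7.12]{pr}, it is dense in $G_\infty$. We regard $\Gamma$ as a subgroup of the first factor $\SU(d)$, given by the inclusion $E\subseteq\CC$. It contains the center of $\SU(d)$.

For $g\in\SL_d(\Q_p)$, define the \emph{height}
\[
\hgt(g):=\max_{0\leq i\leq d}\|\wedge^ig\|_p,
\]
the largest $p$-adic absolute value of a minor of $g$. It is submultiplicative. If $g$ lies in the Cartan double coset of $\diag(p^{\lambda_1},\dots,p^{\lambda_d})$, where $\lambda_1\geq\dots\geq\lambda_d$ and $\sum_i\lambda_i=0$, then $\hgt(g)=p^{|\lambda|_1/2}$ with $|\lambda|_1:=\sum_i|\lambda_i|$. In particular, $\hgt(g^{-1})=\hgt(g)$. For $t\in\mathbb{N}_0$, put
\[
\Gamma_t:=\{\gamma\in\Gamma:\hgt(\gamma)\leq p^t\}.
\]
This set is closed under inverses and under multiplication by the center.

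\begin{lemma}\label{lem:words}
We have $|\Gamma_t|\lesssim(1+t)^dp^{2(d-1)t}$. Moreover, there is $c\in\mathbb{N}$ such that, for every $j>2c$, the set $\A:=\Gamma_j$ is a gate set with
\[
\Gamma_{(j-2c)L}\subseteq\A_L\subseteq\Gamma_{jL}\qquad\text{for all }L\geq1 .
\]
\end{lemma}

\begin{proof}
The double coset of $\lambda$ contains $\lesssim p^{\sum_i(d+1-2i)\lambda_i}\leq p^{(d-1)|\lambda|_1}$ cosets of $\SL_d(\Z_p)$. Each coset contains at most $|\Gamma_0|<\infty$ elements of $\Gamma$. Summing over $|\lambda|_1\leq2t$ gives the count.

By cocompactness, there is $c$ such that every $g\in\SL_d(\Q_p)$ satisfies $\hgt(\gamma^{-1}g)\leq p^c$ for some $\gamma\in\Gamma$. Now let $\gamma\in\Gamma_{(j-2c)L}$. Its Cartan vector $\lambda$ is a sum of $|\lambda|_1/2\leq(j-2c)L$ vectors of the form $e_i-e_{i'}$. Hence, there are $I=g_0,g_1,\dots,g_L=\gamma$ in $\SL_d(\Q_p)$ with $\hgt(g_{i-1}^{-1}g_i)\leq p^{j-2c}$. Choose $\gamma_i\in\Gamma$ with $\hgt(\gamma_i^{-1}g_i)\leq p^c$, where $\gamma_0=I$ and $\gamma_L=\gamma$. Then $\gamma_{i-1}^{-1}\gamma_i\in\Gamma_j$, so $\gamma\in\A_L$. In particular, $\A$ generates $\Gamma$. The other inclusion follows from submultiplicativity.
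\end{proof}

\subsection{Repulsion}

\begin{lemma}\label{lem:repulsion}
Let $\zeta^{2d}=1$, let $\gamma\in\Gamma$ with $\gamma\neq\zeta I$, and let $N\subseteq\CC^d$ be a non-zero subspace. Then
\[
\big\|(\gamma-\zeta I)|_N\big\|\gtrsim\hgt(\gamma)^{-1/\dim N}.
\]
\end{lemma}

\begin{proof}
We have $\zeta\in E$, and $\mathcal{B}$ is a division algebra. Hence, $\alpha:=\det(\gamma-\zeta I)$ is a non-zero element of $E$. We bound $\alpha$ at all places other than the given complex one.

The expansion $\alpha=\sum_i(-\zeta)^{d-i}\operatorname{tr}(\wedge^i\gamma)$ gives $|\alpha|_\mathfrak{p}\leq\hgt(\gamma)$. Since $\overline{\alpha}=\det(\gamma^{-1}-\overline{\zeta}I)$, we also have $|\alpha|_{\overline{\mathfrak{p}}}=|\overline{\alpha}|_\mathfrak{p}\leq\hgt(\gamma)$. At every other finite place, $\gamma$ lies in a compact group, so its characteristic polynomial and $\alpha$ are integral. Under every complex embedding, $\gamma$ is unitary, so $\alpha$ has modulus at most $2^d$. The product formula yields
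\[
1\leq|\alpha|^2\,4^{d(d-1)}\hgt(\gamma)^2 .
\]
On the other hand, Hadamard's inequality in an orthonormal basis adapted to $N$ gives $|\alpha|\leq2^{d-\dim N}\|(\gamma-\zeta I)|_N\|^{\dim N}$.
\end{proof}

\subsection{The Ramanujan property}

The following result is known (cf.\ \cite{clozel}). We state the published theorems from which it follows.

\begin{theorem}[Clozel--Labesse, Harris--Taylor]\label{thm:ramanujan}
Let $\sigma$ be an irreducible automorphic representation of $\mathbf{U}$ with a non-zero $\mathbf{K}$-fixed vector. Then $\sigma_v$ is one-dimensional or tempered.
\end{theorem}

\begin{proof}
For $u\in S$, the group $\mathbf{K}_u$ is normal in $\mathbf{U}(F_u)$ with quotient $\Z$. Thus, $\sigma_u$ is a character.

By base change (\cite[Theorem~A.5.2]{cl}, in the form given in \cite[Section~3.3]{cht}), there is a conjugate self-dual cohomological automorphic representation $\Sigma$ of $\mathcal{B}^\times$ that agrees with $\sigma$ at all finite places split in $E$. By the Jacquet--Langlands correspondence \cite[Theorem~VI.1.1]{ht}, there is a discrete automorphic representation $\Sigma'$ of $\GL_d$ over $E$ that agrees with $\Sigma$ outside $S$. At a place above $S$, where $\Sigma$ is a character, $\Sigma'$ is either a character or a twist of the Steinberg representation.

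By the classification of the discrete spectrum \cite{mw}, $\Sigma'$ is one-dimensional in the first case and cuspidal in the second. Finally, a conjugate self-dual cohomological cuspidal representation of $\GL_d$ over a CM field that is square-integrable at some finite place is tempered at all finite places \cite[Corollary~VII.1.11]{ht}. Since $\sigma_v\cong\Sigma'_\mathfrak{p}$, the claim follows.
\end{proof}

We apply this in the direction $a_t:=\diag(p^t,1,\dots,1,p^{-t})$, for which $\hgt(a_t)=p^t$. The spherical function of a tempered unramified representation is bounded in modulus by the Harish-Chandra function $\Xi$ \cite{chh}. By \cite[Lemme~II.1.1]{waldspurger}, there is $C>0$ with
\begin{equation}\label{eq:xi}
\Xi(a_t)\lesssim(1+t)^Cp^{-(d-1)t}.
\end{equation}

\begin{proposition}\label{prop:average}
There is $C'>0$ such that, for all $t\in\mathbb{N}_0$,
\[
\big\|d_{\SU(d)}(\cdot,\Gamma_t)\big\|_{L^m(\SU(d))}\lesssim(1+t)^{C'}p^{-\frac{2t}{d+1}}.
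\]
\end{proposition}

\begin{proof}
Let $Y:=\Gamma\backslash(G_\infty\times\SL_d(\Q_p))/\SL_d(\Z_p)$, with the probability measure $\nu$ induced by Haar measure. The Hecke operator
\[
T_t\phi(g_\infty,g):=\int_{\SL_d(\Z_p)}\phi(g_\infty,gka_t)\,dk
\]
is self-adjoint on $L^2(Y)$, since $a_t$ and $a_t^{-1}$ are conjugate under $\SL_d(\Z_p)$. We first show that it has norm at most $\Xi(a_t)$ on functions of mean zero.

The natural map $Y\to Y':=\mathbf{U}(F)\backslash\mathbf{U}(\mathbb{A}_F)/\mathbf{K}$ is injective. Indeed, an element of $\mathbf{U}(F)$ that identifies two points has determinant $1$, by the infinite components, and then lies in $\Gamma$, by the finite components away from $v$. The space $Y'$ is a finite union of homogeneous spaces of a compact Lie group. By the Tietze and Peter--Weyl theorems, the restrictions to $Y$ of $\mathbf{K}$-fixed automorphic forms in irreducible representations $\sigma$ span a dense subspace of $L^2(Y)$.

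On such a form, the average defining $T_t$ may be taken over $\GL_d(\Z_p)$, because diagonal matrices commute with $a_t$. The form is therefore an eigenfunction, whose eigenvalue is the spherical function of $\sigma_v$ at $a_t$. If $\sigma_v$ is tempered, this has modulus at most $\Xi(a_t)$. If $\sigma_v$ is one-dimensional, the restriction is $\SL_d(\Q_p)$-invariant, hence constant by density of $\Gamma$ in $G_\infty$. Theorem~\ref{thm:ramanujan} and self-adjointness give the norm bound.

For $Z\subseteq\SU(d)$, let $\widetilde{Z}$ be the image of $Z\times\SU(d)^{d-1}\times\SL_d(\Z_p)$ in $Y$. Since $\Gamma_0$ is finite, $\nu(\widetilde{Z})\asymp\mu(Z)$. For $0<r\leq\operatorname{diam}\SU(d)$, take
\[
Z:=\{U:d_{\SU(d)}(U,\Gamma_t)>r\},\qquad B:=B(I,r).
\]
Then $T_t1_{\widetilde{Z}}$ vanishes on $\widetilde{B}$. Otherwise, some $\gamma\in\Gamma$ in the double coset of $a_t^{-1}$ would map a point of $B$ into $Z$, which is impossible because $\gamma\in\Gamma_t$. Subtracting the means from both indicator functions, we obtain
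\[
\nu(\widetilde{Z})\nu(\widetilde{B})\leq\Xi(a_t)\sqrt{\nu(\widetilde{Z})\nu(\widetilde{B})}.
\]
By \eqref{eq:xi}, this gives $\mu(Z)\lesssim\min(1,\xi r^{-m})$ with $\xi:=(1+t)^{2C}p^{-2(d-1)t}$. Integration against $mr^{m-1}\,dr$ bounds the $m$-th power of the required norm by $O(\xi(1+|\log\xi|))$. It remains to note that $2(d-1)/m=2/(d+1)$.
\end{proof}

\subsection{Gate sets with large holes}

\begin{theorem}\label{thm:gates}
Let $n\geq1$ and $\eta\in(0,1)$. There exist a gate set $\A\subseteq\SU(d)$ and $q>1$ such that, for all $L\geq1$:
\begin{enumerate}
\item $q^{2(1-\eta)(d-1)L}\lesssim|\A_L|\lesssim L^dq^{2(d-1)L}$;
\item $\delta(L)\lesssim q^{-\frac{2(1-\eta)L}{d+1}}$;
\item $q^{-\frac Ld}\lesssim\varepsilon(L)\lesssim q^{-\frac{(1-\eta)L}{d+1}}$;
\item $\|(V-\zeta I)|_N\|\gtrsim q^{-L/\dim N}$ whenever $\zeta^{2d}=1$, $V\in\A_L\setminus\{\zeta I\}$, and $N\subseteq\CC^d$ is a non-zero subspace.
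\end{enumerate}
Properties {\upshape(i)--(iii)} also hold for the image of $\A$ in $\PU(d)$. In both groups,
\[
(1-\eta)\frac{2d}{d+1}\leq\kappa\leq\frac2{1-\eta}.
\]
\end{theorem}

\begin{proof}
With $c$ from Lemma~\ref{lem:words}, choose $j>2c/\eta$ and put $\A:=\Gamma_j$ and $q:=p^j$. The inclusion $\A_L\subseteq\Gamma_{jL}$ gives the upper bound in (i) and, by Lemma~\ref{lem:repulsion}, property (iv). The inclusion $\Gamma_{(j-2c)L}\subseteq\A_L$ and Proposition~\ref{prop:average} give (ii), where $j-2c>(1-\eta)j$ absorbs the polynomial factor. By Lemma~\ref{lem:basic}, (ii) implies the lower bound in (i) and the upper bound in (iii).

By (iv) with $\zeta=1$ and $N=\CC^d$, the distance $r$ from $I$ to $\A_L\setminus\{I\}$ satisfies $r\gtrsim q^{-L/d}$. A point at distance $r/2$ from $I$ has distance at least $r/2$ from $\A_L$. This proves the lower bound in (iii).

Since $\A_L$ is invariant under the center, passing to $\PU(d)$ divides its cardinality by $d$ and leaves $D_L$ unchanged. The bounds on $\kappa$ follow from (i), (iii) and $m=(d-1)(d+1)$.
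\end{proof}

For $n=1$, the constant $\frac{2d}{d+1}$ is the classical $\frac43$. For two and three qubits, it is $\frac85$ and $\frac{16}9$.

\begin{example}[Toffoli gates and Grover reflections]\label{ex:toffoli}
Use the gate set of Theorem~\ref{thm:gates} in $\PU(d)$. By Markov's inequality and the Borel--Cantelli lemma, almost every $U$ satisfies $D_L(U)\leq L\delta(L)$ for large $L$. By (ii), such a $U$ is approximated to accuracy $r\to0$ at depth
\[
\Big(\frac{d+1}{2(1-\eta)}+o(1)\Big)\log_q\frac1r .
\]
Now let $R=I-2ww^*$ with $|w|=1$. This includes the NOT gate with $n-1$ controls and every Grover reflection. Each representative of $[R]$ in $\SU(d)$ is non-scalar and acts on $N=w^\perp$ by a scalar $\zeta$ with $\zeta^d=-1$. By (iv), accuracy $r$ requires depth at least $(d-1)\log_q\frac1r-O(1)$.
\end{example}

\section{Approximation orders for Sobolev functions on quantum input spaces}\label{sec:orders}

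In this section, we turn the preceding estimates into bounds on $\theta_s$.

\subsection{Functions of unitary operations}

Let $X=G\in\{\SU(d),\PU(d)\}$.

\begin{theorem}\label{thm:all}
For every gate set, every $s\geq0$ and all $K,L\in\mathbb{N}_0$,
\begin{equation}\label{eq:all}
\E_s(K,\Pi_L)\gtrsim_{d,s}(1+K)^{-s}+\varepsilon(L)^s+\varepsilon(2L)+|\A_L|^{-1/m}.
\end{equation}
Moreover, $\min(s,1)\leq\theta_s\leq\min(s,2)$.
\end{theorem}

\begin{proof}
The displacement of $\Pi_L$ is $D_L$, and its range misses an open ball of radius $\varepsilon(L)$. Thus, Proposition~\ref{prop:lower} and Lemma~\ref{lem:basic} give \eqref{eq:all}. Since $\varepsilon(L)\to0$, it follows that $\theta_s\leq s$. Proposition~\ref{prop:upper} with $\varepsilon=\delta=\varepsilon(L)$ gives $\theta_s\geq\min(s,1)$.

Suppose that $\theta_s>2$ and choose $\theta\in(2,\theta_s)$. By \eqref{eq:all}, there is $L_0\geq1$ with $\varepsilon(L_0)<1$ and $\varepsilon(2L)\leq\varepsilon(L)^\theta$ for all $L\geq L_0$. Then $\log(1/\varepsilon(2^iL_0))\gtrsim\theta^i$. However, $\varepsilon(L)\gtrsim|\A_L|^{-1/m}\geq(1+|\A|)^{-L/m}$ bounds the same quantity by $O(2^i)$, a contradiction.
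\end{proof}

\begin{theorem}\label{thm:unitary}
For the gate set of Theorem~\ref{thm:gates} and every $s\geq0$,
\begin{equation}\label{eq:order}
\theta_s\geq\min(s,2)-\frac2{d+1}-2\eta .
\end{equation}
For $s\geq2$, moreover, $\E_s(L)\lesssim q^{-\frac{2(1-\eta)L}{d+1}}$. This matches the counting bound $|\A_L|^{-1/m}$ up to the factor $1-\eta$ in the exponent.
\end{theorem}

\begin{proof}
Put $\beta:=2-\frac{2d(1-\eta)}{d+1}$, so that $0<\beta\leq\frac2{d+1}+2\eta$. Theorem~\ref{thm:gates}(ii)--(iii) give $\delta(L)\lesssim\varepsilon(L)^{2-\beta}$. Hence, $\psi_s(\varepsilon(L),\delta(L))$ is $\lesssim\varepsilon(L)^{s-\beta(s-1)}$ for $1\leq s\leq2$ and $\lesssim\varepsilon(L)^{2-\beta}$ for $s\geq2$. Proposition~\ref{prop:upper} yields \eqref{eq:order}. For $s\geq2$, the same proposition and Lemma~\ref{lem:basic} give $\E_s(L)\lesssim\varepsilon(L)^2+\delta(L)\lesssim\delta(L)$.
\end{proof}

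For three qubits and $s\geq2$, the supremum of $\theta_s$ over all gate sets thus lies in $[\frac{16}9,2]$.

\subsection{Functions of qubit states}

Let $n\geq2$ and $X\in\{\mathbb{S}^{2d-1},\mathbb{CP}^{d-1}\}$. For a unit vector $x\neq e_1$, put $w:=e_1-x$ and
\[
R_x:=I-\frac{ww^*}{1-\overline{x_1}} .
\]
Since $|w|^2=2\operatorname{Re}(1-x_1)$, this matrix is unitary. It maps $e_1$ to $x$ and fixes $w^\perp$ pointwise. We define the \emph{Householder lift} as follows, and extend it measurably to the remaining null set.
\begin{enumerate}
\item On $\mathbb{S}^{2d-1}$, for $x\notin\operatorname{span}(e_1,e_d)$, let $U_x:=R_x\diag(1,\dots,1,\overline{\det R_x})$. Put $N_x:=\{w,e_d\}^\perp$ and $k:=2$.
\item On $\mathbb{CP}^{d-1}$, for a unit representative $x$ with $0<x_1<1$, use the class of $U_x:=e^{\pi\mathbf{i}/d}R_x$. Put $N_x:=w^\perp$ and $k:=1$.
\end{enumerate}
In both cases, $U_x\in\SU(d)$ acts on the $(d-k)$-dimensional space $N_x$ by a scalar $\zeta$ with $\zeta^{2d}=1$, and $e_1$ is not orthogonal to $N_x$. In case (ii), also $e_1\notin N_x$.

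For $\A$ as in Theorem~\ref{thm:gates} and $h\in\mathcal{U}(d)$, we consider the gate set $h\A h^{-1}$, or its image in $\PU(d)$. We break ties by the enumerations transported from $\A$. Conjugation preserves all conclusions of Theorem~\ref{thm:gates}.

\begin{theorem}\label{thm:states}
Let $n\geq2$, $X\in\{\mathbb{S}^{2d-1},\mathbb{CP}^{d-1}\}$ and $s\geq0$.
\begin{enumerate}
\item For every gate set and every lift, $\theta_s\geq\min(s,1)$.
\item There is $C=C(d)$ such that, for almost every $h\in\mathcal{U}(d)$, the gate set $h\A h^{-1}$ with the Householder lift satisfies $\E_s(L)\gtrsim L^{-C}q^{-L/(d-k)}$ for all large $L$. Consequently,
\[
\theta_s\leq\frac{d+1}{(1-\eta)(d-k)} .
\]
\item Fix any $h$ and any lift $x\mapsto U_x$. For almost every $V$ in the stabilizer of $x_0$ in $G$, the gate set $h\A h^{-1}$ with the lift $x\mapsto U_xV$ satisfies \eqref{eq:order}.
\end{enumerate}
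\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:orbit} and Proposition~\ref{prop:upper} with $\varepsilon=\delta=2\varepsilon(L)$.

For (ii), let $\Phi_L:\SU(d)\to\A_L$ be the map $Q_L$ of the gate set $\A$. In the projective case, $\Phi_L(U)$ denotes a fixed representative of $Q_L([U])$. Fix $x$ outside the exceptional null set and write $U:=U_x$ and $N:=N_x$. The circuit selected by $h\A h^{-1}$ is represented by
\[
V(h):=h\,\Phi_L(h^{-1}Uh)\,h^{-1}.
\]
We claim that there is $\beta=\beta(d)>0$ such that, for Haar-random $h$, all $L\geq1$ and all sufficiently small $\tau>0$ (depending on $x$),
\begin{equation}\label{eq:smallball}
\mathbb{P}\Big(d_X(x,V(h)x_0)\leq\tau q^{-\frac{L}{d-k}}\Big)\lesssim_x\tau^\beta .
\end{equation}

Let $W$ be an independent Haar-random unitary of $N$, extended by the identity on $N^\perp$. It commutes with $U$, so $V(Wh)=WV(h)W^{-1}$. Since $Wh$ has the same law as $h$, it suffices to prove \eqref{eq:smallball} for $WVW^{-1}$, uniformly over fixed $V=V(h)$. If $V$ is scalar, the distance is bounded below in terms of $x$, and the probability is zero for small $\tau$. Assume therefore that $V$ is not scalar, and put $M:=U^{-1}V\in\SU(d)$.

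Write $e_1=a+b$ with $a\in N^\perp$ and $0\neq b\in N$. Then $y:=W^{-1}e_1=a+|b|z$, where $z$ is uniform on the unit sphere of $N$. By unitary invariance, the distance in question equals the distance between the states given by $y$ and $My$. It is at least $|P(z)|$, where
\[
P(z):=My-y\quad\text{on }\mathbb{S}^{2d-1},\qquad P(z):=My\wedge y\quad\text{on }\mathbb{CP}^{d-1}.
\]
We show that
\begin{equation}\label{eq:sup}
\sup_{|z|=1}|P(z)|\gtrsim_xq^{-\frac L{d-k}}.
\end{equation}
On the sphere, comparing $z$ and $-z$ gives $\sup|P|\geq|b|\,\|(V-\zeta I)|_N\|$, and Theorem~\ref{thm:gates}(iv) applies.

In the projective case, $P$ depends linearly on $M\in\CC^{d\times d}$ and holomorphically on $z$. If $P$ vanishes on the unit sphere of $N$, it vanishes on all of $N$. Every vector in $a+N$ is then an eigenvector of $M$. Since $\CC a\oplus N=\CC^d$, this forces $M$ to be scalar. Equivalence of norms on $\CC^{d\times d}/\CC I$ gives $\sup|P|\gtrsim_x\min_{\lambda\in\CC}\|M-\lambda I\|$. As $\det M=1$, a minimizing $\lambda$ satisfies $|\lambda^d-1|\lesssim\|M-\lambda I\|$. Hence,
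\[
\sup|P|\gtrsim_x\min_{\omega^d=1}\|M-\omega I\|\geq\min_{\omega^d=1}\|(V-\omega\zeta I)|_N\|,
\]
and Theorem~\ref{thm:gates}(iv) again yields \eqref{eq:sup}.

The function $|P|^2$ is a real polynomial of degree at most $4$. For real polynomials of bounded degree on a sphere of fixed dimension, the set where the modulus is at most $\tau$ times its non-zero maximum has measure $O(\tau^{\beta'})$, uniformly in the polynomial, for some $\beta'>0$. This is the Remez inequality of \cite{bg}, applied in two stereographic charts. Together with \eqref{eq:sup}, it proves \eqref{eq:smallball}.

Take $\tau=L^{-C}$ with $C:=2/\beta$. By the Borel--Cantelli lemma and Fubini's theorem, for almost every $h$, almost every $x$ satisfies $d_X(x,\Pi_L(x))>L^{-C}q^{-L/(d-k)}$ for all large $L$. For such $h$ and all large $L$, this inequality holds on a set of $x$ of measure at least $\frac12$. The term $\|\varrho\|_{L^2}$ in Proposition~\ref{prop:lower} gives the lower bound on $\E_s(L)$. The bound on $\theta_s$ follows from the upper bound in Theorem~\ref{thm:gates}(iii).

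For (iii), let $x$ be uniform and let $V$ be an independent Haar-random element of the stabilizer. Then $U_xV$ is Haar-distributed in $G$. By \eqref{eq:orbit}, the displacement $\varrho_L$ of the new scheme satisfies $\mathbb{E}_V\|\varrho_L\|_{L^m}^m\leq2^m\delta(L)^m$. By Markov's inequality and the Borel--Cantelli lemma, almost every $V$ has $\|\varrho_L\|_{L^m}\leq L\delta(L)$ for large $L$. We now repeat the proof of Theorem~\ref{thm:unitary} with $\varepsilon=2\varepsilon(L)$ and $\delta=L\delta(L)$. The factor $L$ does not affect $\theta_s$, because $\varepsilon(L)$ decays exponentially.
\end{proof}

For physical three-qubit states and $s\geq2$, the same gate set therefore has order at most $\frac97+O(\eta)$ with the Householder lift and at least $\frac{16}9-2\eta$ with another lift.

\end{document}
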